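\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{detail}{Detail}
\newcommand{\R}{\mathbb R}
\newcommand{\SOL}{{\rm SOL}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator*{\argmin}{argmin}

\title{Penalizers and constraints without convexity:\\ smooth data terms with a parameter correspondence for all seminorms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Summary}

We compare minimizing a data term $\Phi$ on $\R^n$ subject to $\|Lx\|\le\tau$ with minimizing $\Phi+\lambda\|L\cdot\|$. For a class of data terms built from a strictly convex, essentially smooth function $\phi$, Ciak proved that the solver sets of the two problems agree up to a decreasing bijection $\lambda=g(\tau)$. We find the exact replacement for the convexity assumption.

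Let $\phi$ be continuously differentiable, with compact level sets, on an open convex domain whose closure contains $0$. Suppose that the domain contains $0$ or that $\phi$ has only one minimizer. Put $f(x)=\min_{|t|\le1}\phi(tx)$, and let $\Omega$ be the set where $f$ is finite and has not yet reached its minimum along the ray. Then the bijection exists for every seminorm if and only if $f$ is \emph{locally} convex on $\Omega$ and is not affine with nonzero slope on any segment in $\Omega$. This covers data terms which agree with no convex function on the region where they decrease radially.

If $f$ is locally strictly convex on $\Omega$, the correspondence extends to any finite number of seminorms that fulfill a rank condition. Local strict convexity is necessary for this extension. The rank condition is already necessary for least squares denoising with arbitrary data and nonzero seminorms.

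\section{Introduction and overview}

\subsection{Definitions, notations and conventions}

We write $|\cdot|$ for the Euclidean norm, $[x,y]$ for a line segment and $\SOL(P)$ for the solver set of a problem $(P)$. Inequalities between vectors, strict ones included, hold in every component. A function is {\bf locally (strictly) convex} on an open set if it is (strictly) convex on some ball around each point of that set.

We often use the following {\bf touching rule}. If, near $x$, a finite convex function lies below a differentiable function and both agree at $x$, then the convex function is differentiable at $x$, with the same gradient. Recall also that differentiable convex functions are of class $C^1$.

As in \cite{Ciak}, let $\R^n=X_1\oplus X_2\oplus X_3$ be an orthogonal decomposition, with $X_1\ne\{0\}$. Put $X:=X_1\oplus X_2$ and
\[
\Phi(x_1+x_2+x_3):=\begin{cases}\phi(x_1)&\text{if }x_3=0,\\ +\infty&\text{otherwise.}\end{cases}
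\]
Throughout, $\phi:X_1\to\R\cup\{+\infty\}$ fulfills
\begin{itemize}
\item[(S1)] $\dom\phi$ is open in $X_1$ and convex, and $0\in\overline{\dom\phi}$,
\item[(S2)] $\phi$ is of class $C^1$ on $\dom\phi$, and the sets $\{\phi\le\alpha\}$, $\alpha\in\R$, are compact.
\end{itemize}
Convexity of $\phi$ is not assumed. For the converse statements, and only where we say so, we also need
\begin{itemize}
\item[(S3)] $0\in\dom\phi$, or $\phi$ has exactly one minimizer.
\end{itemize}
The {\bf radial envelope} of $\phi$ and its {\bf descent region} are
\[
f(x):=\min_{|t|\le1}\phi(tx)\quad(x\in X_1),\qquad
\Omega:=\{x\in\dom f: f(tx)<f(x)\text{ for some }t>1\}.
\]
Besides local convexity we consider the condition
\begin{itemize}
\item[(A)] if $f$ is affine on a line segment in $\Omega$, then it is constant on this segment.
\end{itemize}

A {\bf system of seminorms} is a mapping $\Psi=(\Psi_1,\dots,\Psi_k)$ with $\Psi_i(x)=\|L_ix\|$. Here $L_i\in\R^{m_i,n}$, and each $\R^{m_i}$ carries its own arbitrary norm. We put $L:=(L_1,\dots,L_k)$ and say that a subspace $Y\subseteq\R^n$ {\bf splits} if
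\[
LY=L_1Y\times\dots\times L_kY,\qquad\text{that is,}\qquad \dim LY=\textstyle\sum_i\dim L_iY.
\]
For $k=1$ every subspace splits. For $\tau,\lambda\in[0,\infty)^k$ we study
\begin{align*}
(P_{1,\tau})\qquad&\argmin_{x\in\R^n}\{\Phi(x)\ \text{ s.t. }\ \Psi(x)\le\tau\},\\
(P_{2,\lambda})\qquad&\argmin_{x\in\R^n}\{\Phi(x)+\la\lambda,\Psi(x)\ra\}.
\end{align*}
Let $\cC$ be the set of $\tau>0$ for which omitting any one of the $k$ constraints lowers the infimum in $(P_{1,\tau})$. Let $\cD$ be the set of $\lambda>0$ for which $(P_{2,\lambda})$ has a solver $x$ with $\Psi(x)>0$. For $k=1$ we have $\cC=(0,c)$, where $c:=\min\{\|Lx\|:x\in\argmin\Phi\}$.

\begin{definition}\label{def}
The pair $(\Phi,\Psi)$ has a {\bf parameter correspondence} if there is a bijection $g:\cC\to\cD$ with
\[
\SOL(P_{1,\tau})=\SOL(P_{2,g(\tau)})\subseteq\{x:\Psi(x)=\tau\}\qquad\text{for all }\tau\in\cC.
\]
\end{definition}

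\subsection{Motivation from image processing}

A bound $\tau$ on the total variation of an image, or on the $\ell_1$ norm of a signal, can often be estimated, while many algorithms need a weight $\lambda$. One would like to know when the two choices carry the same information.

Ciak, Shafei and Steidl \cite{CSS} obtained a parameter correspondence for one seminorm. We start from its extension in \cite[Theorem 4.4.6]{Ciak}. There $k=1$, and $\phi$ fulfills (S1), is lower semicontinuous, strictly convex and essentially smooth, and has a minimizer. These properties imply (S2) and (S3). It is further assumed that $c>0$ and
\begin{equation}\label{old}
X_2\cap\mathcal N(L)=\{0\},\qquad X_3\cap\mathcal R(L^*)=\{0\},
\end{equation}
where $\mathcal N$ and $\mathcal R$ denote nullspace and range. Related convex results concern the I-divergence \cite{TSC}, subdifferentials of value functions \cite{ABF}, powers of a Hilbert norm \cite{BB} and least squares with gauges \cite{LSY}.

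Many likelihood functions are not convex. For such data terms a solver of the constrained problem may solve no penalized problem, see Lorenz and Worliczek \cite[Example 2.4]{LW}. Fornasier, Klemenc and Scagliotti \cite{FKS} show for arbitrary functionals that $\Psi$ is constant on $\SOL(P_{2,\lambda})$ for almost all $\lambda$, and for all but countably many $\lambda$ if $k=1$. This does not decide whether a given $\tau$ is reached. Two questions remain: Which data terms have a parameter correspondence for all seminorms? And what happens with several seminorms?

\subsection{Contributions}

Under (S1)--(S3) we prove the following equivalences, see Theorems \ref{thm:mult}, \ref{thm:main} and \ref{thm:conv}.
\begin{enumerate}
\item[i)] $(P_{1,\tau})$ has a Lagrange multiplier, in the sense of a zero duality gap, for every system of seminorms and every $\tau>0$ if and only if $f$ is locally convex on $\Omega$.
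\item[ii)] There is a parameter correspondence for every single seminorm if and only if $f$ is locally convex on $\Omega$ and fulfills (A).
\item[iii)] There is a parameter correspondence for every system for which $X$ and $X_2$ split if and only if $f$ is locally strictly convex on $\Omega$.
\end{enumerate}
The ``if'' parts need neither (S3) nor \eqref{old}. For the ``only if'' parts of i) and ii) it is enough to test the norms $\|L\cdot\|_1$ with invertible $L$. We make no claim of necessity for an individual seminorm.

For $\phi$ of class $C^2$ all three conditions hold as soon as
\begin{equation}\label{hess}
\nabla^2\phi(x)\text{ is positive definite whenever }\la\nabla\phi(x),x\ra<0.
\end{equation}
Example \ref{ex1} shows that this case cannot be reduced to the convex one by changing $\phi$ at the other points. The assertions of \cite{Ciak} on the dual problems carry over as well, with a modified conjugate function in the nonconvex case. Finally, Theorem \ref{thm:split} shows that, for $X_2=\{0\}$ and seminorms not vanishing on $X$, the splitting of $X$ is necessary for a correspondence with all data terms $\frac12|\cdot-b|^2$.

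\subsection{Overview}

Section \ref{sec:assist} contains the two main arguments. The first turns local convexity on the possibly nonconvex set $\Omega$ into a global inequality. It adapts the known principle that a mountain pass level cannot consist of local minimizers only, cf.\ \cite{PS,Kat}. The second derives local convexity from convexity of the value functions. Its key step shows that two linearly independent solvers would persist along their rays. Its remaining steps are in the spirit of the Bunt--Motzkin theorem, which derives convexity from uniqueness of nearest points, and of Crouzeix's convexity criterion for quasiconvex functions \cite{Cr}. Section \ref{sec:main} contains the theorems and two examples. Three routine verifications are placed in the appendix.

\section{Assisting theory}\label{sec:assist}

In this section we work in $X_1$ and abbreviate
\[
p(x):=-\nabla\phi(x),\quad V_0:=\{x\in\dom\phi:\la p(x),x\ra>0\},\quad V:=\{x\in V_0:\phi(x)=f(x)\}.
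\]

\subsection{The radial envelope}

By (S1) we have $tx\in\dom\phi$ for $x\in\dom\phi$ and $0<t\le1$. Hence $\dom f=K\cup-K$, where $K$ is the open convex cone of positive multiples of points of $\dom\phi$. If $0\notin\dom\phi$, then $K\cap-K=\emptyset$.

Both $\phi$ and $f$ are continuous as mappings into $(-\infty,+\infty]$. The function $f$ is even, nonincreasing along rays and locally Lipschitz on $\dom f$, see Detail \ref{d:lip}. The set $\Omega$ is open and symmetric, and $V\subseteq\Omega$. If $0\in\dom\phi$, then
\begin{equation}\label{taylor}
f(z)=\phi(0)-|\la p(0),z\ra|+o(|z|)\qquad(z\to0).
\end{equation}
We call $f$ {\bf radially convex} if $t\mapsto f(tx)$ is convex on $(0,\infty)$ for each $x\in\dom f$.

\begin{lemma}\label{lem:rad}
{\rm i)} Let $f$ be radially convex. Then $\delta(x):=-\frac{d}{dt}f(tx)|_{t=1}$ exists on $\dom f$ and is continuous along open rays. It equals $\la p(x),x\ra$ if $\phi(x)=f(x)$, and
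\[
\Omega=\{\delta>0\}=V\cup-V.
\]
If $0\in\dom\phi$, then also
\begin{equation}\label{origin}
f(y)\ge\phi(0)-|\la p(0),y\ra|\qquad\text{for all }y\in X_1.
\end{equation}
{\rm ii)} Let $f$ be locally convex on $\Omega$. Then $f$ is radially convex and of class $C^1$ on $\Omega$, and $\nabla f=\nabla\phi$ on $V$.
\end{lemma}

\begin{proof}
i) Write $f(x)=\phi(sx)$ with $|s|\le1$. Since $f(tx)\le\phi(tsx)$, the touching rule gives $\delta(x)=\la p(sx),sx\ra$. This number vanishes if $|s|<1$. So $\delta(x)>0$ implies $x\in V\cup-V\subseteq\Omega$. Conversely, $\delta>0$ on $\Omega$ by radial convexity. Inequality \eqref{origin} follows from \eqref{taylor} and radial convexity.

ii) The function $t\mapsto f(tx)$ is continuous and nonincreasing. It is locally convex until it reaches its minimum and constant afterwards. Hence it is convex. The rest follows from i), the touching rule for $f\le\phi$, and evenness.
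\end{proof}

The next lemma often allows us to check the conditions on $\phi$ itself. In particular it shows that \eqref{hess}, and likewise strict convexity of $\phi$, makes $f$ locally strictly convex on $\Omega$.

\begin{lemma}\label{lem:crit}
Suppose that $tV_0\subseteq V_0$ for $0<t\le1$ and that $V_0\cap-V_0=\emptyset$. Then $\Omega=V_0\cup-V_0$, and $f=\phi$ on the open set $V_0$. Both assumptions hold if $\phi$ is locally convex on $V_0$.
\end{lemma}

\begin{proof}
Let $x\in V_0$. Then $\phi(tx)$ decreases on $(0,1]$. The opposite ray misses $V_0$, so $\phi\ge\phi(0)$ on it; if $0\notin\dom\phi$, it even misses $\dom\phi$. Thus $f(x)=\phi(x)$ and $x\in\Omega$. Conversely, let $x\in\Omega$. After a change of sign, $\phi(sx)<\phi(x)<\infty$ for some $s>1$. So $[x,sx]$ meets $V_0$, and hence $x\in V_0$.

Now let $\phi$ be locally convex on $V_0$, let $x\in V_0$ and put $u(t):=\phi(tx)$. The continuous function $u'$ is nondecreasing near every point where it is negative. Hence $u'\le u'(1)<0$ on $(0,1]$, which is the first assumption. If $0\in\dom\phi$, we also get $\la p(0),x\ra>0$ for all $x\in V_0$, and the second assumption follows. Otherwise it follows from $K\cap-K=\emptyset$.
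\end{proof}

\subsection{From local convexity to a global inequality}

Tangent planes of $\phi$ need not lie below $\phi$. At points of $V$, however, they do so after folding along a hyperplane through the origin.

\begin{lemma}\label{lem:roof}
Let $f$ be locally convex on $\Omega$. Then, for all $x\in V$,
\begin{equation}\label{roof}
f(y)\ge\phi(x)+\la p(x),x\ra-|\la p(x),y\ra|\qquad\text{for all }y\in X_1.
\end{equation}
\end{lemma}

By evenness, \eqref{roof} then holds at every $x\in\Omega$, with $f(x)$ and $-\nabla f(x)$ in place of $\phi(x)$ and $p(x)$.

\begin{proof}
Fix $x\in V$ and $\varepsilon>0$. Let $p:=p(x)$, let $Q$ be the orthogonal projection onto $x^\perp$, and put
\[
\psi(z):=\sqrt{\la p,z\ra^2+\varepsilon|Qz|^2},\qquad F:=f+\psi.
\]
Then $\psi$ is a norm with $\psi(x)=\la p,x\ra$ and $\nabla\psi(x)=p$. So $x$ is a local minimizer of $F$. It suffices to show that $x$ is a global minimizer, since $\varepsilon\to0$ then gives \eqref{roof}. The even function $F$ has compact level sets and hence a global minimizer $y$. Assume that $F(y)<F(x)$.

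1. \emph{For a suitable sign of $y$, some polygon joins $x$ to $y$ inside $\{F<F(0)\}$.}

If $0\notin\dom\phi$, then $F(0)=\infty$. We choose $y\in K$ and take $[x,y]$.

Let $0\in\dom\phi$. Radial convexity gives $F(x)\le F(0)$. So $F(y)<F(0)$, and \eqref{origin} yields
\begin{equation}\label{py}
\psi(y)<|\la p(0),y\ra|.
\end{equation}
Suppose that $F(x)=F(0)$. Then $F$ is constant on $[0,x]$. Therefore the set of $t\in(0,1]$ for which $tx\in\Omega$ is a local minimizer of $F$ is relatively open. It is also closed, being the set where $\nabla F(tx)=0$. Thus $\nabla f(tx)=-p$ for all $t\in(0,1]$. Since $\nabla f(tx)$ equals $\nabla\phi(tx)$ or $-\nabla\phi(-tx)$, the limit $t\to0$ gives $p(0)=\pm p$. This contradicts \eqref{py}.

Hence $F(x)<F(0)$, and \eqref{py} also holds for $x$. Choose the sign of $y$ so that $\la p(0),x\ra$ and $\la p(0),y\ra$ have the same sign. Then $\psi<|\la p(0),\cdot\ra|$ on $[x,y]$. By \eqref{taylor} we have $F<F(0)$ on $[\eta x,\eta y]$ for small $\eta>0$. By radial convexity the same holds on $[\eta x,x]$ and $[\eta y,y]$.

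2. \emph{Every nonzero critical point of $F$ is a local minimizer.}

Here $z\in\dom f$ is called critical if Clarke's derivative
\[
F^\circ(z;h):=\limsup_{z'\to z,\ s\downarrow0}\frac{F(z'+sh)-F(z')}{s}
\]
is nonnegative for all $h$. This derivative is upper semicontinuous in $(z,h)$ and sublinear in $h$ \cite[Proposition 2.1.1]{Cl}. Local minimizers are critical. On $\Omega$ the converse holds by local convexity.

Let $z\in\dom f\setminus\Omega$, $z\ne0$. Consider $z_j\to z$ and $s_j\downarrow0$, and write $f(z_j)=\phi(t_jz_j)$ with $|t_j|\le1$. Passing to a subsequence, let $t_j\to t$. Then $\phi(tz)=f(z)=\min_{\R z}\phi$, so $\la\nabla\phi(tz),z\ra=0$. Consequently
\[
f(z_j-s_jz)-f(z_j)\le\phi(t_jz_j-s_jt_jz)-\phi(t_jz_j)=o(s_j).
\]
Hence $F^\circ(z;-z)\le-\psi(z)<0$, and $z$ is not critical.

3. \emph{The mountain pass argument.}

Let $\beta$ be the infimum of $\max_ZF$ over all compact connected sets $Z$ containing $x$ and $y$. By step 1 we have $F(x)\le\beta<F(0)$. For $\gamma>\beta$, the components of $x$ in $\{F\le\gamma\}$ are compact and nested, and they contain $y$. Their intersection $Z$ is compact and connected, and $F\le\beta$ on $Z$. In particular $0\notin Z$.

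Put $Z_\beta:=\{z\in Z:F(z)=\beta\}$. The critical points in $Z_\beta$ form a closed set. This set is also open in $Z$. Indeed, each of its points is a local minimizer by step 2, so all nearby points of $Z$ have the value $\beta$ and are local minimizers too. The set does not contain $y$, so it is empty. In particular $x,y\notin Z_\beta$.

Cover $Z_\beta$ by finitely many open sets $U_j\subseteq\dom f\setminus\{x,y\}$ with vectors $h_j$ such that $F^\circ(\cdot;h_j)<0$ on $U_j$. Put
\[
h(z):=\sum_j{\rm dist}(z,X_1\setminus U_j)\,h_j.
\]
Then $h$ is continuous, $h(x)=h(y)=0$, and $F^\circ(z;h(z))<0$ on $Z_\beta$.

For small $s>0$ we have $F(z+sh(z))<\beta$ on all of $Z$. Otherwise there are $z_l\to z$ in $Z$ and $s_l\downarrow0$ with $F(z_l+s_lh(z_l))\ge\beta\ge F(z_l)$. As $F$ is locally Lipschitz, this gives $z\in Z_\beta$ and $F^\circ(z;h(z))\ge0$, which is impossible. So the image of $Z$ under $z\mapsto z+sh(z)$ contradicts the definition of $\beta$.
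\end{proof}

\subsection{From convex value functions to local convexity}

For a nonempty compact convex set $B=-B\subseteq X_1$ and $t>0$ we put
\[
v_B(t):=\min_{tB}\phi=\min_{tB}f.
\]

\begin{lemma}\label{lem:nec}
Assume {\rm(S3)}. Suppose that $v_B$ is convex whenever $B=\co\{\pm a_1,\dots,\pm a_r\}$ for a basis $a_1,\dots,a_r$ of $X_1$. Then $f$ is locally convex on $\Omega$.
\end{lemma}

\begin{proof}
1. \emph{All functions $v_B$ are convex.}

A set $B_0=\co\{\pm x,\pm y\}$ is the intersection of a decreasing sequence of sets as in the assumption. So $v_{B_0}$ is a pointwise limit of convex functions. For general $B$ and $t_1,t_2>0$, choose $x,y\in B$ such that $t_1x$ and $t_2y$ are minimizers on $t_1B$ and $t_2B$. Then $v_B\le v_{B_0}$, with equality at $t_1$ and $t_2$. Hence $v_B$ is convex.

The choice $B=[-x,x]$ shows that $f$ is radially convex, so Lemma \ref{lem:rad} i) applies. Since $v_B(t)\le f(tx)$ for $x\in B$, the touching rule gives
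\begin{equation}\label{slope}
v_B'(1)=-\delta(x)\qquad\text{for every minimizer }x\in\dom f\text{ of }f\text{ on }B.
\end{equation}

In steps 2--4, let $B$ be the unit ball of a strictly convex norm with $v_B(1)>\min\phi$, and let $M$ be the set of minimizers of $f$ on $B$. We prove that $M$ is a single pair $\pm x$. Since $v_B$ is convex and eventually equals $\min\phi$, we have $v_B'(1)<0$. So $M\subseteq\Omega\cap\partial B$ by \eqref{slope}. Assume that there are $x,y\in M$ with $y\ne\pm x$.

2. \emph{If $x',y'$ are close enough to $x,y$ and $f(x')=f(y')$, then $\delta(x')=\delta(y')$.}

By \eqref{slope} it suffices to show that $x'$ and $y'$ minimize $f$ on
\[
B':=\{\alpha x'+\beta y':|\alpha|+|\beta|\le1\}.
\]
Near $x\in\Omega$, the function $f$ is the minimum of those of the two functions $\phi(\pm\,\cdot)$ which have the value $f(x)$ at $x$. Each of these is minimized over $B$ at $x$. Its gradient $a$ at $x$ is nonzero, because $\la a,x\ra=-\delta(x)$. Strict convexity of $B$ thus gives $\la a,ty-x\ra>0$ for $|t|\le1$. By continuity of the gradients there is $s_0\in(0,1)$ such that, for $x',y'$ close to $x,y$,
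\[
f((1-s)x'+sty')\ge f(x')\qquad(0\le s\le s_0,\ |t|\le1).
\]
We may assume the same with the roles of $x$ and $y$ exchanged. By evenness this settles all points of $B'$ with $\max\{|\alpha|,|\beta|\}\ge1-s_0$.

For the compact set of coefficients with $\max\{|\alpha|,|\beta|\}\le1-s_0$, the point $\alpha x+\beta y$ is interior to $B$. So $f(\alpha x+\beta y)>f(x)$. This strict inequality persists uniformly when $x,y$ are replaced by nearby $x',y'$.

3. \emph{For $t$ near $1$, the set of minimizers of $f$ on $tB$ is $tM$.}

The function $t\mapsto f(ty)$ is strictly decreasing near $1$. Hence $h(f(ty)):=\delta(ty)$ defines a positive continuous function $h$ near $v_B(1)$. Step 2, with $y'$ a multiple of $y$, gives $\delta=h\circ f$ near $\pm x$. Applying step 2 to $x$ and any $z\in M\setminus\{\pm x\}$, we get the same identity near $z$. So it holds in a neighborhood of the compact set $M$.

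Let $H$ be a primitive of $1/h$. For $z$ in a neighborhood $U$ of $M$ and $t$ near $1$ we obtain $\frac d{dt}H(f(tz))=-1/t$, that is,
\[
H(f(tz))=H(f(z))-\log t.
\]
For $t$ near $1$, all minimizers of $z\mapsto f(tz)$ on $B$ lie in $U$, by continuity and compactness. As $H$ is strictly increasing, they are exactly the points of $M$.

4. \emph{The contradiction.}

Let $t_*>1$ be the smallest number with $v_B(t_*)=\min\phi$. The set
\[
\{t\in(0,t_*):f(tx)=f(ty)=v_B(t)\}
\]
contains $1$ and is closed in $(0,t_*)$. It is open by step 3, applied to $tB$. So it is the whole interval.

Suppose that $\phi$ has only one minimizer. Letting $t\to t_*$, we see that it lies in $\R x\cap\R y=\{0\}$. This contradicts $v_B(1)>\min\phi$.

Suppose that $0\in\dom\phi$. Then $p(0)\ne0$, since otherwise $0$ would minimize $\phi$ by \eqref{origin}. Letting $t\to0$ in \eqref{taylor}, we see that $x$ and $y$ both maximize $|\la p(0),\cdot\ra|$ on $B$. This contradicts the strict convexity of $B$. By (S3), the set $M$ is therefore a single pair.

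5. \emph{Inequality \eqref{roof} holds at each $x\in V$ at which $f$ is differentiable.}

Let $p:=p(x)=-\nabla f(x)$, and let $Q$ be the orthogonal projection onto $x^\perp$. For $s>0$ consider the strictly convex norm
\[
\psi_s(z):=\frac{\sqrt{\la p,z\ra^2+s^2|Qz|^2}+s|Qz|}{\la p,x\ra}.
\]
Its unit ball $B_s$ contains $x$ and decreases to $[-x,x]$ as $s\to\infty$. If $x+u\in B_s$, then $\la p,u\ra\le-s|Qu|$. As $\la p,x\ra\ne0$, this implies $\la p,u\ra\le-\eta_s|u|$ with a constant $\eta_s>0$. Hence $\{\pm x\}$ has an open neighborhood $N_s$ such that $f\ge f(x)$ on $B_s\cap N_s$.

Let $S:=\{s>0:f\ge f(x)\text{ on }B_s\}$. We have $f>f(x)$ on $[-x,x]\setminus N_1$. By compactness, $S$ contains all large $s$. Suppose that $s_*:=\inf S>0$. Then $s_*\in S$ by continuity. Since $f(x)>\min\phi$, steps 2--4 give $f>f(x)$ on $B_{s_*}\setminus N_{s_*/2}$. By compactness, $S$ then contains some $s<s_*$, which is impossible. Thus $S=(0,\infty)$.

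For $y\ne0$, convexity of $v_{B_s}$ and \eqref{slope} now yield
\[
f(y)\ge v_{B_s}(\psi_s(y))\ge f(x)-\la p,x\ra\,(\psi_s(y)-1).
\]
Letting $s\to0$ gives \eqref{roof}. The case $y=0$ follows by continuity.

6. \emph{Local convexity.}

Let $x_0\in\Omega$, and choose $t>1$ with $f(tx_0)<f(x_0)$. Near $x_0$, the function $f$ is Lipschitz, and $\delta(z)\ge(f(z)-f(tz))/(t-1)$ is bounded away from zero. So there is a ball $U\subseteq\Omega$ around $x_0$ such that
\[
\la-\nabla f(z),y\ra=\delta(z)-\la\nabla f(z),y-z\ra>0
\]
for all $y\in U$ and all points $z\in U$ of differentiability. By step 5 and evenness, $f(y)\ge f(z)+\la\nabla f(z),y-z\ra$ for these $y$ and $z$. The supremum of these affine functions of $y$ is convex and finite on $U$. By Rademacher's theorem it equals $f$ on a dense subset, and hence on all of $U$.
\end{proof}

\section{Homogeneous penalizers and constraints for nonconvex data terms}\label{sec:main}

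We first introduce multipliers and dual problems and decide when multipliers exist. Then we prove the main theorem. The last subsection shows that its assumptions are necessary and gives two examples.

\subsection{Setting}

For $\tau>0$ and $\lambda\ge0$ the problems $(P_{1,\tau})$ and $(P_{2,\lambda})$ have solvers and finite minima, which we denote by $v(\tau)$ and $w(\lambda)$. The $X_1$-components of the solvers form compact sets. See Detail \ref{d:ex}. Always
\begin{equation}\label{weak}
w(\lambda)\le v(\tau)+\la\lambda,\tau\ra.
\end{equation}
We call $\lambda\ge0$ a {\bf multiplier} for $\tau>0$ if equality holds. In this case $-\lambda$ is a subgradient of $v$ at $\tau$, and
\begin{equation}\label{sol}
\SOL(P_{1,\tau})=\{x\in\SOL(P_{2,\lambda}):\Psi(x)\le\tau,\ \la\lambda,\Psi(x)-\tau\ra=0\}.
\end{equation}
If $x\in\SOL(P_{2,\lambda})$ and $\Psi(x)>0$, then $\lambda$ is a multiplier for $\Psi(x)$.

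For $q=(q_1,\dots,q_k)$ with $q_i\in\R^{m_i}$, let $\Psi_*(q):=(\|q_1\|_*,\dots,\|q_k\|_*)$ be the vector of dual norms, and put
\begin{equation}\label{theta}
\Theta(q):=\sup_{y\in\R^n}\{-|\la q,Ly\ra|-\Phi(y)\}.
\end{equation}
This is a conjugate in the sense of abstract convexity \cite{Ru}. The dual problems are
\begin{align*}
(D_{1,\tau})\qquad&\argmin_q\{\Theta(q)+\la\tau,\Psi_*(q)\ra\},\\
(D_{2,\lambda})\qquad&\argmin_q\{\Theta(q)\ \text{ s.t. }\ \Psi_*(q)\le\lambda\}.
\end{align*}
If $\phi$ is convex, we also allow the choice $\Theta(q)=\Phi^*(-L^*q)$, which is \eqref{theta} without the absolute value. For $k=1$ this choice gives the dual problems of \cite{Ciak}. For both choices,
\begin{equation}\label{dweak}
\Theta(q)\ge-w(\Psi_*(q)).
\end{equation}

\subsection{Existence of multipliers}

\begin{theorem}\label{thm:mult}
Assume {\rm(S1)} and {\rm(S2)}, and consider the following statements.
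\begin{enumerate}
\item[\rm i)] $f$ is locally convex on $\Omega$.
\item[\rm ii)] For every system of seminorms, each $\tau>0$ has a multiplier $\lambda$ for which the set
\[
E_\lambda:=\{q:\Psi_*(q)=\lambda,\ \Theta(q)=-w(\lambda)\}
\]
is nonempty.
\item[\rm iii)] For $k=1$ and $\Psi=\|L\cdot\|_1$ with any invertible $L\in\R^{n,n}$, each $\tau>0$ has a multiplier.
\end{enumerate}
Then {\rm i)} $\Rightarrow$ {\rm ii)} $\Rightarrow$ {\rm iii)}. Under {\rm(S3)} the three statements are equivalent.
\end{theorem}

\begin{proof}
i) $\Rightarrow$ ii). We first find $x\in\SOL(P_{1,\tau})$ such that \eqref{roof} holds at $x_1$. Choose a solver with $|x_1|$ minimal. If $x_1=0$, we use \eqref{origin}. Otherwise $\phi(tx_1)>\phi(x_1)$ for $|t|<1$, because $tx$ is feasible but not a solver. Hence $tx_1\in\Omega=V\cup-V$ for $0<t<1$. So there are a sign $\sigma$ and numbers $t_j\uparrow1$ with $\sigma t_jx_1\in V$. Then
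\[
\phi(\sigma x_1)=\lim_j f(t_jx_1)=\phi(x_1),
\]
so $\sigma x$ is a solver too. We rename it $x$. By Lemma \ref{lem:roof} and continuity, \eqref{roof} holds at $x_1$.

Put $p:=p(x_1)$. The point $x$ maximizes $\la p,\cdot\ra$ on the convex set $\{y\in X:\Psi(y)\le\tau\}$, which has the Slater point $0$. By the Kuhn--Tucker theorem \cite[Theorems 28.2 and 28.3]{Ro} there are $\lambda\ge0$ and $q_i\in\lambda_i\,\partial\|\cdot\|(L_ix)$ with
\[
\lambda_i(\Psi_i(x)-\tau_i)=0\quad\text{for all }i,\qquad \la p,y\ra=\la q,Ly\ra\quad\text{for all }y\in X.
\]
It follows that $\Psi_*(q)=\lambda$ and $\la p,x\ra=\la\lambda,\tau\ra$. For all $y\in X$, inequality \eqref{roof} gives
\[
\Phi(y)+\la\lambda,\Psi(y)\ra\ \ge\ \Phi(y)+|\la q,Ly\ra|\ \ge\ v(\tau)+\la\lambda,\tau\ra,
\]
with equality throughout at $y=x$. So $\lambda$ is a multiplier and $q\in E_\lambda$. If $\phi$ is convex, the gradient inequality gives the same chain without the absolute value.

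ii) $\Rightarrow$ iii) is clear.

iii) $\Rightarrow$ i). Extend a basis $a_1,\dots,a_r$ of $X_1$ by bases of $X_2$ and $X_3$, and let $L$ be the coordinate mapping. Then $v=v_B$ for $B=\co\{\pm a_1,\dots,\pm a_r\}$. This function has a subgradient at each $\tau>0$, so it is convex. Now apply Lemma \ref{lem:nec}.
\end{proof}

\subsection{The solver sets and the relation between their parameters}

\begin{lemma}\label{lem:uni}
Let $f$ be locally convex on $\Omega$. Let $\psi$ be a seminorm on $X_1$, and let $x,y$ minimize $\phi+\psi$.
\begin{enumerate}
\item[\rm i)] If {\rm(A)} holds, then $\psi(x)=\psi(y)$.
\item[\rm ii)] If $f$ is locally strictly convex on $\Omega$, then $y=\pm x$ or $\psi(x)=\psi(y)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m$ be the minimum. Since $\psi(tz)\le\psi(z)$ for $|t|\le1$, we have $f=\phi$ at $x$ and at $y$.

1. Suppose that $\psi(x),\psi(y)>0$. The vector $p:=p(x)$ belongs to $\partial\psi(x)$. So $\la p,x\ra=\psi(x)$, $|\la p,\cdot\ra|\le\psi$ and $x\in V$. Now \eqref{roof} gives $m-\psi(y)\ge m-|\la p,y\ra|$. Hence $\la p,y'\ra=\psi(y)$ for one of the points $y'=\pm y$.

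For small $s\ge0$ let $z:=(1-s)x+sy'\in\Omega$. By continuity of $\nabla f$, the functional $\la-\nabla f(z),\cdot\ra$ is positive at $x$ and $y'$. Using \eqref{roof} first at $z$ and then at $x$, we get
\[
(1-s)f(x)+sf(y')\ \ge\ f(z)\ \ge\ m-\la p,z\ra\ =\ (1-s)f(x)+sf(y').
\]
So $f$ is affine on an initial part of $[x,y']$. Condition (A) gives $f(x)=f(y')$, that is, $\psi(x)=\psi(y)$. Local strict convexity gives $y'=x$.

2. It remains to exclude $\psi(y)=0<\psi(x)$. Put $\tau:=\psi(x)/2$, and let $z$ minimize $\phi$ on $\{\psi\le\tau\}$. Theorem \ref{thm:mult}, applied on $X_1$, provides $\lambda\ge0$ with
\[
\phi(z)+\lambda\tau\le\phi(x)+2\lambda\tau,\qquad \phi(z)+\lambda\tau\le\phi(y).
\]
Averaging gives $\phi(z)\le m-\tau$. So $z$ minimizes $\phi+\psi$, and $\psi(z)=\tau$. This contradicts step 1 for the pair $x,z$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
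Assume {\rm(S1)}, {\rm(S2)} and one of the following.
\begin{enumerate}
\item[\rm a)] $k=1$, and $f$ is locally convex on $\Omega$ and fulfills {\rm(A)}.
\item[\rm b)] $X$ and $X_2$ split, and $f$ is locally strictly convex on $\Omega$.
\end{enumerate}
Then $\cC$ and $\cD$ are open, and $g:=-\nabla v$ is a homeomorphism from $\cC$ onto $\cD$ with inverse $\nabla w$. It fulfills $\la g(\tau)-g(\tau'),\tau-\tau'\ra<0$ for distinct $\tau,\tau'\in\cC$.

For $\tau\in\cC$ and $\lambda=g(\tau)$ we have
\[
\SOL(P_{1,\tau})=\SOL(P_{2,\lambda})\ne\emptyset,\qquad \SOL(D_{1,\tau})=\SOL(D_{2,\lambda})\ne\emptyset.
\]
All four minima are finite, and all primal and dual solvers $\hat x,\hat q$ fulfill $\Psi(\hat x)=\tau$ and $\Psi_*(\hat q)=\lambda$.

For all other pairs $\tau,\lambda\ge0$ with $\tau\in\cC$ or $\lambda\in\cD$ we have
\[
\SOL(P_{1,\tau})\cap\SOL(P_{2,\lambda})=\emptyset,\qquad \SOL(D_{1,\tau})\cap\SOL(D_{2,\lambda})=\emptyset.
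\]
If $k=1$ and $c>0$, then $\cD=(0,d)$ for some $d\in(0,+\infty]$.
\end{theorem}

\begin{proof}
Note that $X$ and $X_2$ split in both cases.

1. \emph{$\tau$ determines $\lambda$.} By Theorem \ref{thm:mult} each $\tau>0$ has a multiplier, so $v$ is convex on $(0,\infty)^k$. Let $x\in\SOL(P_{1,\tau})$. As $X$ splits, there are $h_j\in X$ with $L_jh_j=L_jx$ and $L_ih_j=0$ for $i\ne j$. For small $s\in\R^k$ we thus have
\[
v\big((1+s_1)\tau_1,\dots,(1+s_k)\tau_k\big)\le\Phi\Big(x+\sum_js_jh_j\Big),
\]
with equality at $s=0$. By the touching rule, $v$ is of class $C^1$. Hence $G(\tau):=-\nabla v(\tau)$ is the only multiplier for $\tau$.

If $G_i(\tau)>0$, then relaxing the $i$-th constraint lowers the minimum. If $G_i(\tau)=0$, then each $y$ fulfilling the other constraints has
\[
\Phi(y)\ge w(G(\tau))-\la G(\tau),\tau\ra=v(\tau).
\]
So $\cC=\{\tau>0:G(\tau)>0\}$, and this set is open.

2. \emph{$\lambda$ determines $\tau$.} Let $\lambda>0$, and put $\psi_i(x_1):=\min_{z\in X_2}\Psi_i(x_1+z)$. As $X_2$ splits, one $z$ attains all $k$ minima. So each $x\in\SOL(P_{2,\lambda})$ has $\Psi_i(x)=\psi_i(x_1)$ for all $i$, and $x_1$ minimizes $\phi+\sum_i\lambda_i\psi_i$. By Lemma \ref{lem:uni}, the mapping $\Psi$ takes a single value $T(\lambda)$ on $\SOL(P_{2,\lambda})$.

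The mapping $T$ is continuous. Indeed, if $\lambda^j\to\lambda>0$, then the corresponding minimizers $x_1^j$ stay in a level set of $\phi$, and their cluster points minimize $\phi+\sum_i\lambda_i\psi_i$. Moreover,
\begin{equation}\label{super}
w(\mu)\le w(\lambda)+\la T(\lambda),\mu-\lambda\ra\qquad\text{for all }\mu\ge0.
\end{equation}
It follows that $\nabla w=T$ on $(0,\infty)^k$ and that $\cD=\{\lambda>0:T(\lambda)>0\}$ is open.

3. \emph{The primal problems.} Let $\tau\in\cC$ and $\lambda=G(\tau)$. By \eqref{sol} we get $T(\lambda)=\tau$, $\lambda\in\cD$ and $\SOL(P_{1,\tau})=\SOL(P_{2,\lambda})$. Conversely, each $\lambda\in\cD$ is a multiplier for $T(\lambda)$. So $G(T(\lambda))=\lambda$ and $T(\lambda)\in\cC$. Thus $g=G|_\cC$ is a homeomorphism onto $\cD$ with inverse $T|_\cD$.

For distinct $\tau,\tau'\in\cC$, the vector $g(\tau)$ is not a multiplier for $\tau'$. Hence $v(\tau')>v(\tau)-\la g(\tau),\tau'-\tau\ra$. Adding the same inequality with $\tau$ and $\tau'$ exchanged gives strict monotonicity. For $k=1$ and $c>0$ we have $g(\tau)\to G(c)=0$ as $\tau\to c$, so $\cD$ is an interval $(0,d)$.

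4. \emph{The dual problems.} Let $\tau\in\cC$ and $\lambda=g(\tau)$. By \eqref{dweak} and \eqref{weak},
\[
\Theta(q)+\la\tau,\Psi_*(q)\ra\ge-w(\Psi_*(q))+\la\tau,\Psi_*(q)\ra\ge-v(\tau).
\]
Since the multiplier is unique, equality holds throughout exactly on $E_\lambda$. This set is nonempty by Theorem \ref{thm:mult}. So $\SOL(D_{1,\tau})=E_\lambda$.

If $\Psi_*(q)\le\lambda$, then \eqref{dweak} and \eqref{super} give
\[
\Theta(q)\ge-w(\lambda)+\la\tau,\lambda-\Psi_*(q)\ra\ge-w(\lambda).
\]
Again equality holds throughout exactly on $E_\lambda$. So $\SOL(D_{2,\lambda})=E_\lambda$.

5. \emph{The other pairs.} Let $x$ solve both $(P_{1,\tau})$ and $(P_{2,\lambda})$. If $\tau\in\cC$, then $\Psi(x)=\tau$. So $\lambda$ is a multiplier for $\tau$ and equals $g(\tau)$. If $\lambda\in\cD$, put $\tau':=\Psi(x)=T(\lambda)$. Then $\tau'\le\tau$ and $v(\tau')=v(\tau)$. Since $v$ is nonincreasing in each variable and $\nabla v(\tau')<0$, we get $\tau=\tau'$.

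Finally let $q$ solve both $(D_{1,\tau})$ and $(D_{2,\lambda})$, where $\tau\in\cC$ or $\lambda\in\cD$. By step 4 we have $q\in E_\mu$ for some $\mu\in\cD$. Compare $q$ with elements of $E_{\mu'}$, $\mu'\in\cD$. The first problem shows that $\mu$ maximizes $w-\la\tau,\cdot\ra$ on the open set $\cD$, so $\tau=T(\mu)$. The second shows that $\mu$ maximizes $w$ on $\{\mu'\in\cD:\mu'\le\lambda\}$. As $\nabla w(\mu)>0$, this forces $\mu=\lambda$.
\end{proof}

\begin{remark}
Let $\phi$ be strictly convex and $k=1$, and choose $\Theta=\Phi^*(-L^*\cdot)$. By Lemma \ref{lem:crit} the theorem applies. It gives the correspondence of \cite[Theorem 4.4.6 and Corollary 4.4.7]{Ciak} without the assumptions \eqref{old}.
\end{remark}

\subsection{Necessity of the assumptions, with examples}

\begin{theorem}\label{thm:conv}
Assume {\rm(S1)--(S3)}.
\begin{enumerate}
\item[\rm i)] Suppose that $(\Phi,\|L\cdot\|_1)$ has a parameter correspondence for every invertible $L\in\R^{n,n}$. Then $f$ is locally convex on $\Omega$ and fulfills {\rm(A)}.
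\item[\rm ii)] Suppose that $(\Phi,\Psi)$ has a parameter correspondence for every system with $k\le2$ for which $X$ and $X_2$ split. Then $f$ is locally strictly convex on $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
The assumption of ii) includes that of i). For $\Psi=\|L\cdot\|_1$, the number $g(\tau)$ is a multiplier for $\tau\in(0,c)$, and $0$ is a multiplier for every other $\tau>0$. By Theorem \ref{thm:mult}, the function $f$ is locally convex on $\Omega$.

Suppose that $f$ is affine on a segment in $\Omega$, and let $a\ne b$ be relatively interior points of it. Then $p:=-\nabla f(a)=-\nabla f(b)$ by Detail \ref{d:aff}, and $\la p,a\ra,\la p,b\ra>0$. Choose $a',b'\in V$ with $a'=\pm a$ and $b'=\pm b$. Let $\psi$ be any seminorm on $\R^n$ with
\begin{equation}\label{major}
\psi\ge|\la p,\cdot\ra|,\qquad\text{with equality at }a\text{ and }b.
\end{equation}
By \eqref{roof}, both $a'$ and $b'$ minimize $\Phi+\psi$.

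i) Suppose that $f(a)\ne f(b)$, that is, $\la p,a\ra\ne\la p,b\ra$. The vectors $a/\la p,a\ra$ and $b/\la p,b\ra$ are equal or linearly independent. Complete them to a basis of $\R^n$ by vectors $e$ with $|\la p,e\ra|\le1$, and let $L$ be the coordinate mapping. Then $\Psi=\|L\cdot\|_1$ fulfills \eqref{major}. So $1\in\cD$, but $\Psi$ is not constant on $\SOL(P_{2,1})$. This contradicts Definition \ref{def}.

ii) By i) we have $\la p,b-a\ra=0$. For small $\varepsilon>0$ put
\[
L_1:=\la\tfrac12p+\varepsilon(b-a),\cdot\ra,\qquad L_2:=\la\tfrac12p-\varepsilon(b-a),\cdot\ra,\qquad\Psi_i:=|L_i\,\cdot|.
\]
These functionals are linearly independent on $X_1$ and vanish on $X_2$, so $X$ and $X_2$ split. Both are positive at $a$ and $b$, so $\Psi_1+\Psi_2$ fulfills \eqref{major}. Hence $(1,1)\in\cD$, but $\Psi_1(a')\ne\Psi_1(b')$. This is again a contradiction. So $f$ is affine on no nondegenerate segment in $\Omega$.
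\end{proof}

We turn to the condition on the operators.

\begin{theorem}\label{thm:split}
Let $X_2=\{0\}$ and $L_iX\ne\{0\}$ for all $i$. There is a parameter correspondence for every data term $\phi=\frac12|\cdot-b|^2$, $b\in X$, if and only if $X$ splits.
\end{theorem}

\begin{proof}
If $X$ splits, Theorem \ref{thm:main} applies. Suppose that it does not.

1. Let $Z_i$ be the space of all $z\in\R^{m_i}$ with $(0,\dots,0,z,0,\dots,0)\in LX$. Give $\R^{m_i}/Z_i$ the quotient norm, and let $W$ be the image of $LX$ in $\prod_i\R^{m_i}/Z_i$. Then $W\ne\{0\}$, and no element of $W$ has exactly one nonzero component. Let $J$ be the set of indices $i$ for which the $i$-th component does not vanish identically on $W$.

For $t\in(0,\infty)^J$ the function
\[
y\mapsto\sum_{i\in J}\big(t_i\log\|y_i\|-\|y_i\|\big)
\]
attains a finite maximum at some $y\in W$. At this point $0$ belongs to its Clarke subdifferential. The sum and chain rules \cite[Section 2.3]{Cl} give $u_i\in\partial\|\cdot\|(y_i)$ with
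\[
\sum_{i\in J}\nu_i\la u_i,z_i\ra=0\quad\text{for all }z\in W,\qquad\text{where }\nu_i:=\frac{t_i}{\|y_i\|}-1.
\]
Suppose that $\nu=0$ for every $t$. Then every $t$ is the vector of component norms of an element of $W$. Letting $t$ tend to a standard basis vector, we obtain by compactness an element of $W$ with exactly one nonzero component. This is impossible. So we can fix $t$ with $\nu\ne0$.

2. Since $\prod_iZ_i\subseteq LX$, there is $x\in X$ with the following properties. For $i\in J$, the vector $L_ix$ is a representative of $y_i$ of minimal norm. For $i\notin J$, it is a nonzero element of $Z_i=L_iX$. For $i\in J$ we regard $u_i$ as a functional on $\R^{m_i}$, and then $u_i\in\partial\|\cdot\|(L_ix)$. For $i\notin J$ we choose any $u_i\in\partial\|\cdot\|(L_ix)$ and put $\nu_i:=0$.

Define $b\in X$ by $\la b-x,z\ra=\sum_i\la u_i,L_iz\ra$ for $z\in X$. For all real $s$ we then have
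\[
\la b-x,z\ra=\sum_i(1+s\nu_i)\la u_i,L_iz\ra\qquad(z\in X).
\]
So $x$ solves $(P_{2,\lambda})$ for $\lambda=(1,\dots,1)+s\nu$ and all small $|s|$. As $\Psi(x)>0$, all these $\lambda$ belong to $\cD$. A parameter correspondence would require each of them to equal $g(\Psi(x))$.
\end{proof}

The splitting of $X_2$ cannot be omitted from Theorem \ref{thm:main} either. For $\Phi(\xi,\eta)=(\xi+\eta-1)^2$ and $\Psi(\xi,\eta)=(|\xi|,|\eta|)$, all $\xi,\eta\ge0$ with $\xi+\eta=\frac12$ solve $(P_{2,(1,1)})$.

The first example shows that the class of admissible data terms cannot be obtained by modifying convex functions outside $V_0$.

\begin{example}\label{ex1}
On the open convex cone of all points $x=(e^{s+\theta},e^{s-\theta})$ with $s\in\R$ and $|\theta|<10$, let
\[
\phi(x):=\tfrac12s^2+\kappa(\theta),\qquad\kappa(\theta):=-\log(100-\theta^2).
\]
Then (S1)--(S3) hold, and $\la\nabla\phi(x),x\ra=s$. So $V_0=\{s<0\}$. In the direction $((\alpha+\beta)e^{s+\theta},(\alpha-\beta)e^{s-\theta})$, the Hessian form of $\phi$ has the value
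\[
(1-s)\alpha^2-2\kappa'\alpha\beta+(\kappa''-s)\beta^2.
\]
Since $\kappa''>(\kappa')^2$, it is positive definite for $s\le0$. Thus \eqref{hess} holds, and there is a parameter correspondence for every seminorm on $\R^2$.

For the points $x,y$ with $(s,\theta)=(0,2)$ and $(0,8)$, however,
\[
\phi(y)-\phi(x)=\log\tfrac83<1<8<\tfrac1{24}\sinh6=\la\nabla\phi(x),y-x\ra.
\]
This violation of the gradient inequality persists for nearby points $x,y\in V_0$. So no convex function agrees with $\phi$ on $V_0$.

The example also explains the absolute value in \eqref{theta}. Such an $x\in V_0$ minimizes $\phi+\psi$ for the norm $\psi$ from the proof of Lemma \ref{lem:roof}. If the Fenchel dual of this problem had no gap, then $x$ would minimize $\phi$ plus a linear function. The gradient inequality would then hold at $x$.
\end{example}

The second example uses both directions of the characterization.

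\begin{example}
Consider the negative log-likelihood of Gaussian regression with unknown variance $s>0$,
\[
\phi(u,s):=\frac N2\log s+\frac{|Au-b|^2}{2s}.
\]
Here $A\in\R^{N,r}$ is injective and $R:=\min_u|Au-b|^2>0$. Then (S1)--(S3) hold, and
\[
V_0=\{(u,s):s>0,\ Ns+|Au|^2<|b|^2\}.
\]
This set fulfills the assumptions of Lemma \ref{lem:crit}. The Schur complement of the block $A^*A/s$ in the Hessian is $(2R-Ns)/(2s^3)$. So $\phi$ is never convex. If $|b|^2\le2R$, the Hessian is positive definite on $V_0$. Otherwise it is indefinite at some point of $V_0$. By Theorems \ref{thm:main} and \ref{thm:conv}, there is a parameter correspondence for every seminorm in $(u,s)$ if and only if $|b|^2\le2R$.
\end{example}

\appendix
\section{Elaborated details}

\begin{detail}\label{d:lip}
\emph{Regularity of $f$.} The function $\phi$ is lower semicontinuous, and it is continuous on its open domain. So it is continuous into $(-\infty,+\infty]$. The same holds for $f$, which is a minimum over a compact parameter set. Let $f\le\alpha$ on a ball around a point of $\dom f$. For some $\rho>0$, the closed $\rho$-neighborhood of the compact set $\{\phi\le\alpha\}$ lies in $\dom\phi$. On it $|\nabla\phi|$ is bounded by some $\ell$. Let $z,z'$ be in the ball with $|z-z'|\le\rho$, and write $f(z)=\phi(tz)$ with $|t|\le1$. Then $f(z')\le\phi(tz')\le f(z)+\ell|z-z'|$.
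\end{detail}

\begin{detail}\label{d:ex}
\emph{Existence of solvers.} A seminorm $\chi$ on $X$ attains its minimum on each affine subspace, as one sees after passing to the quotient by its nullspace. Thus $\psi(x_1):=\min_{z\in X_2}\chi(x_1+z)$ is a seminorm on $X_1$. For $\chi=\max_i\Psi_i/\tau_i$, the $X_1$-components of the solvers of $(P_{1,\tau})$ are the minimizers of $\phi$ on $\{\psi\le1\}$. This closed neighborhood of $0$ meets $\dom\phi$ by (S1). For $\chi=\la\lambda,\Psi\ra$, the $X_1$-components of the solvers of $(P_{2,\lambda})$ are the minimizers of $\phi+\psi$. In both cases (S2) gives a nonempty compact set of minimizers and a finite minimum.
\end{detail}

\begin{detail}\label{d:aff}
\emph{The gradient along an affine piece.} Let $f$ be locally convex on $\Omega$ and affine on a segment in $\Omega$. Its tangent plane at a relatively interior point of the segment is a local minorant, and it agrees with $f$ along the segment. So it is also the tangent plane at all nearby points of the segment. Hence $\nabla f$ is locally constant, and therefore constant, on the relative interior.
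\end{detail}

\end{document}
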